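# A Short Convergence Proof for Private Allocation of Public Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem for Kananian's noisy ADMM algorithm, which allocates divisible public goods among agents with linear utilities. The proof treats one agent at a time and uses one supergradient inequality and one expansion of squares. The source describes its noise in two inequivalent ways. When independent Gaussian vectors perturb the ADMM $z$-updates, as in the derivation of the algorithm, we obtain the full bound, with one misprinted constant corrected, against every fixed comparison point. When independent Gaussian vectors are instead added to the agents' averages, as in the pseudocode and the privacy proof, we show that the stated bound is false. In that case, the same proof gives the bound with one additional term.

## 1 Introduction

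A city that divides its budget among projects, or a cluster that fills a shared cache, chooses one allocation for all of its users. For divisible goods and linear utilities, maximizing Nash welfare gives an allocation in the core [3]. Users may gain by misreporting their utilities, and differential privacy is one way to limit that gain [4].

Kananian [1] maximizes Nash welfare with a noisy version of the alternating direction method of multipliers (ADMM). The main result, Theorem 14 of [1], bounds the expected primal-dual gap after $K$ iterations by an $O(1/K)$ initialization term plus a noise term. Its proof passes through variational reformulations of the updates, three block matrices, and a lemma of He and Yuan [6].

In this work, we replace that argument with a direct inequality for a single agent. The inequality holds whatever vectors are broadcast to the agent, so it needs no optimality condition for the $z$-update. When we sum over the agents, the noise enters only through the sum of the dual variables.

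Theorem 14 of [1] cannot be proved exactly as printed, for two reasons.

1. Its noise term has $\epsilon-\log(1/\delta)$ where the algorithm's parameters give $(\alpha-1)\epsilon-\log(1/\delta)$. We use the latter.
2. The derivation and the pseudocode in [1] suggest different noise models, which we call Q and V. We prove the bound under Model Q. Under Model V, for which privacy is proved, the bound is false, and we prove it with an additional term.

We review earlier work in §2 and state the problem and the algorithm in §3 and §4. In §5, we recall the privacy argument. The convergence proof is in §6, and §7 bounds the violation of the capacity constraint. The proof in §6 uses neither §5 nor §7.

## 2 Related Works

### 2.1 Core and private allocation

Fain et al. [3] use the exponential mechanism of McSherry and Talwar [4] to find approximate core allocations approximately truthfully. Hsu et al. [8] solve convex programs under joint differential privacy by letting each agent respond to a noisy public signal. The argument in §5 rests on the same idea. Kananian, Sujanani, and Zahedi [2] continue the work of [1] and study asymptotic fairness. We have not checked the proofs in [2], and our corrections concern [1] only.

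### 2.2 Convergence of ADMM

Boyd et al. [5] prove convergence of ADMM with a quadratic Lyapunov function. He and Yuan [6] use the same quadratic form to obtain the ergodic $O(1/K)$ rate. Our potential is one agent's share of this form, and our averaged iterate is the one used in [1, 6].

The shortest proof of the noiseless rate that we know is due to Lu and Yang [7]. They verify from the three updates that ADMM is a proximal point method in the seminorm of a block matrix, and then finish in four lines. We follow the same standard pattern of a subgradient inequality, an identity between squares, and a telescoping sum, but we need no matrix reformulation. Their result for inexact steps assumes a bounded domain and has an error linear in the perturbations. Here the dual variables are unbounded, and the target bound is quadratic in the noise.

### 2.3 Noisy ADMM

Majzoobi and Lahouti [10] analyze consensus ADMM with additive errors at the nodes. Cyffers et al. [9] treat private ADMM as a noisy fixed-point iteration and prove utility bounds when the underlying operator is contractive. We make no such assumption.

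## 3 Problem Formulation

There are $n$ agents and $m$ items. The items have sizes $s\in\mathbb R^m_{>0}$, the capacity is $c>0$, and agent $i$ has a nonzero utility vector $u_i\in\mathbb R^m_{\ge0}$. Let

$$C=\{y\in[0,1]^m: s^Ty\le c\}.$$

Define $\theta_i(y)=\ln(u_i^Ty)$ when $y\in C$ and $u_i^Ty>0$, and $\theta_i(y)=-\infty$ otherwise. Each $\theta_i$ is proper, concave, and upper semicontinuous. With a local copy $x_i$ of the allocation for each agent, the Nash welfare program is

$$\text{Max.}\quad \theta(x)=\sum_i\theta_i(x_i)\qquad\text{s.t.}\quad x_i=z\quad\forall i.$$

All norms without a subscript are Euclidean.

## 4 Algorithm

**Algorithm 1** ([1]). Fix $\rho>0$ and a public starting point $z^{(0)}\in\mathbb R^m$, and set $\gamma_i^{(0)}=0$. For $k=1,\dots,K$, compute

$$x_i^{(k)}=\operatorname*{argmax}_y\Big(\theta_i(y)-(\gamma_i^{(k-1)})^Ty-\frac\rho2\|y-z^{(k-1)}\|^2\Big)\quad\forall i,\tag{4.1a}$$

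$$z^{(k)}=a^{(k)}+v^{(k)},\qquad\text{where } a^{(k)}=\frac1n\sum_ix_i^{(k)},\tag{4.1b}$$

$$\gamma_i^{(k)}=\gamma_i^{(k-1)}+\rho\,(x_i^{(k)}-z^{(k)})\quad\forall i.\tag{4.1c}$$

The output $\hat z$ is $\bar z=\frac1K\sum_kz^{(k)}$ with each coordinate clipped to $[0,1]$.

The maximizer in (4.1a) exists and is unique. The vector $a^{(k)}$ lies in $C$ and depends only on the noise before step $k$. Write $q^{(k)}=v^{(1)}+\dots+v^{(k)}$, with $q^{(0)}=0$. Summing (4.1c) over the agents and the steps gives

$$\sum_i\gamma_i^{(k)}=-n\rho\,q^{(k)}.\tag{4.2}$$

The noise parameters are $\epsilon>0$, $\delta\in(0,1)$, and $\alpha,r>1$. We require $\bar\epsilon=\epsilon-\log(1/\delta)/(\alpha-1)>0$, so that the variances below are positive. As in [1], let

$$\epsilon_k'=\frac{r^{k-1}(1-r)}{1-r^K}\,\bar\epsilon,\qquad \sigma_k^2=\frac{m\alpha}{2n^2\epsilon'_k}.$$

Summing geometric series gives $\sum_k\epsilon'_k=\bar\epsilon$ and

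$$\tau^2:=\sum_{k=1}^K\sigma_k^2=\frac{m\alpha}{2n^2\,\bar\epsilon\,r^{K-1}}\Big(\frac{1-r^K}{1-r}\Big)^2.\tag{4.3}$$

We distinguish two noise models.

- **Model Q.** The vectors $q^{(k)}\sim\mathcal N(0,\sigma_k^2I)$ are independent, and $v^{(k)}=q^{(k)}-q^{(k-1)}$. This corresponds to the derivation in [1, Eqs. (4.3)–(4.5)], which adds a Gaussian vector $q^{(k)}$ to each exact ADMM $z$-update.
- **Model V.** The vectors $v^{(k)}\sim\mathcal N(0,\sigma_k^2I)$ are independent. This corresponds to the pseudocode in [1].

## 5 Privacy

We recall the proof of [1, Theorem 11] to show which model it covers. Two utility profiles are adjacent if they differ in one agent's vector. We use three facts from Mironov [11] about Rényi differential privacy (RDP) of order $\alpha$:

- Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$ sensitivity $\Delta$ is $(\alpha,\alpha\Delta^2/2\sigma^2)$-RDP.
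- The second RDP parameters add under adaptive composition.
- $(\alpha,\bar\epsilon)$-RDP implies $(\bar\epsilon+\log(1/\delta)/(\alpha-1),\delta)$-differential privacy.

**Theorem 1.** *Under Model V, the sequence $z^{(1)},\dots,z^{(K)}$ is $(\epsilon,\delta)$-differentially private.*

*Proof.* Given $z^{(1)},\dots,z^{(k-1)}$, the vector $x_i^{(k)}\in[0,1]^m$ depends only on $u_i$. Hence $a^{(k)}$ has sensitivity at most $\sqrt m/n$, and step $k$ is $(\alpha,\epsilon_k')$-RDP. Composition and conversion finish the proof. □

Under Model Q, the conditional mean of $z^{(k)}$ is $\sum_{l\le k}a^{(l)}-\sum_{l<k}z^{(l)}$, whose sensitivity is at most $k\sqrt m/n$. The same proof therefore gives privacy once $\sigma_k$ is replaced by $k\sigma_k$. We do not claim privacy for Model Q without this change.

## 6 Convergence

### 6.1 Preliminaries

For $w=(x,z,\gamma)\in\mathbb R^{nm}\times\mathbb R^m\times\mathbb R^{nm}$, let $F(w)=\big(-\gamma,\ \sum_i\gamma_i,\ (x_i-z)_i\big)$. The error measure of [1] compares a candidate $w'$ with a point $w$:

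$$
\begin{aligned}
\Gamma(w',w)&=\theta(x)-\theta(x')+(w-w')^TF(w)\\
&=\sum_i\Big[\theta_i(x_i)-\theta_i(x_i')+\gamma_i^T(x_i'-z')-(\gamma_i')^T(x_i-z)\Big].
\end{aligned}\tag{6.1}
$$

It is convex in $w'$. A *primal-dual solution* is a point $w^*$ with $\theta(x^*)$ finite and $\Gamma(w',w^*)\ge0$ for all $w'$.

The averaged iterate of [1] is

$$\bar w=\frac1K\sum_{k=1}^K\big(x^{(k)},z^{(k)},g^{(k)}\big),\qquad g_i^{(k)}=\gamma_i^{(k-1)}+\rho\,(x_i^{(k)}-z^{(k-1)}).$$

Fix a non-random point $w$ with $\theta(x)$ finite, and define agent $i$'s potential by

$$P_i^{(k)}=\frac\rho2\|z^{(k)}-z\|^2+\frac1{2\rho}\|\gamma_i^{(k)}-\gamma_i\|^2.$$

In the notation of [1], $2\sum_iP_i^{(0)}=\|w-w^{(0)}\|_H^2$.

### 6.2 Convergence of Algorithm 1

The next lemma bounds one agent's term in (6.1). It does not use (4.1b).

**Lemma 2.** *For every noise sequence and all $i$ and $k$,*

$$\theta_i(x_i)-\theta_i(x_i^{(k)})+\gamma_i^T(x_i^{(k)}-z^{(k)})-(g_i^{(k)})^T(x_i-z)\ \le\ P_i^{(k-1)}-P_i^{(k)}-(\gamma_i^{(k)})^T(z^{(k)}-z).$$

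*Proof.* We drop the index $i$. By (4.1a), $g^{(k)}$ is a supergradient of the agent's objective at $x^{(k)}$, so $\theta(x)-\theta(x^{(k)})\le(g^{(k)})^T(x-x^{(k)})$. The left side is therefore at most

$$-(g^{(k)}-\gamma)^T(x^{(k)}-z)-\gamma^T(z^{(k)}-z).\tag{6.2}$$

Put $A=\rho(z^{(k-1)}-z)$, $B=\gamma^{(k-1)}-\gamma$, and $D=\rho(x^{(k)}-z)$. Since $g^{(k)}-\gamma=B+D-A$, the first term of (6.2), multiplied by $2\rho$, is

$$-2(B+D-A)^TD=\|A\|^2+\|B\|^2-\|B+D\|^2-\|D-A\|^2.$$

Here $\|A\|^2+\|B\|^2=2\rho P^{(k-1)}$. By (4.1c), $B+D=(\gamma^{(k)}-\gamma)+\rho(z^{(k)}-z)$, so

$$\|B+D\|^2=2\rho P^{(k)}+2\rho\,(\gamma^{(k)}-\gamma)^T(z^{(k)}-z).$$

Discarding $-\|D-A\|^2$ and substituting into (6.2) proves the lemma. □

**Theorem 3.** *Let $w$ be any non-random point with $\theta(x)$ finite, for example a primal-dual solution $w^*$.*

*(a) Under Model Q,*

$$\mathbb E[\Gamma(\bar w,w)]\le\frac{\|w-w^{(0)}\|_H^2}{2K}+\frac{\alpha\rho m^2(\alpha-1)}{2Knr^{K-1}\big((\alpha-1)\epsilon-\log(1/\delta)\big)}\Big(\frac{1-r^K}{1-r}\Big)^2.\tag{6.3}$$

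*(b) Under Model V, (6.3) holds with $n\rho m\tau/\sqrt{2\pi}$ added to its right side.*

*Proof.* Sum Lemma 2 over $i$, apply (4.2), and average over $k$. The potentials telescope and are nonnegative, so convexity of $\Gamma(\cdot,w)$ gives

$$\Gamma(\bar w,w)\le\frac{\|w-w^{(0)}\|_H^2}{2K}+\frac{n\rho}K\sum_{k=1}^K(q^{(k)})^T(z^{(k)}-z).\tag{6.4}$$

(a) We have $z^{(k)}-z=q^{(k)}+(a^{(k)}-q^{(k-1)}-z)$, and the centered vector $q^{(k)}$ is independent of the bracket. Thus the $k$th summand has mean $m\sigma_k^2$. The last term of (6.4) then has mean $n\rho m\tau^2/K$, which by (4.3) is the last term of (6.3).

(b) The $k$th summand is $(q^{(k-1)}+v^{(k)})^T(a^{(k)}+v^{(k)}-z)$, whose mean is $m\sigma_k^2+\mathbb E[(q^{(k-1)})^Ta^{(k)}]$. Each coordinate of $q^{(k-1)}$ is a centered Gaussian of variance at most $\tau^2$, and $a^{(k)}\in[0,1]^m$. Hence

$$\mathbb E[(q^{(k-1)})^Ta^{(k)}]\le\sum_j\mathbb E[\max(q_j^{(k-1)},0)]\le m\tau/\sqrt{2\pi}.\qquad\square$$

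At $w=w^*$, part (a) is Theorem 14 of [1] with the corrected denominator. It implies the printed bound whenever $\alpha\ge2$ and $\epsilon>\log(1/\delta)$. For $\epsilon<\log(1/\delta)$, the printed noise term is negative.

Part (a) needs only independent centered vectors $q^{(k)}$ with $\mathbb E\|q^{(k)}\|^2\le m\sigma_k^2$. It therefore also applies if the $q^{(k)}$ are independent and centered but $\sigma_k^2$ is read as the coordinate variance of $v^{(k)}$.

The additional term in part (b) cannot be removed. The proof in [1] loses it when the sum $q^{(k+1)}$ in its Lemma 13 becomes the single increment $v^{(k+1)}$ in its Eq. (6.10). We prove the following proposition in Appendix A.

**Proposition 4.** *Fix $\epsilon,\delta,\alpha,r$ as in §4, fix $z^{(0)}\in\mathbb R$, and let $\rho=1$. For every sufficiently large $K$, there is an instance with $m=1$ and a primal-dual solution $w^*$ such that, under Model V,*

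$$\mathbb E[\Gamma(\bar w,w^*)]\ge n/30,$$

*while the right side of (6.3) is $O(n/K)$. Thus (6.3) fails under Model V, even if its noise term is multiplied by any constant independent of $n$ and $K$.*

Part (b) still gives convergence for the private algorithm. Write $\tau=\kappa K\sqrt m/n$, where by (4.3) $\kappa$ depends only on $\alpha,\bar\epsilon,r$, and $K$. If $r\le1+1/K$, then $\sum_kr^{k-1}\le Kr^{K-1}$ and $r^{K-1}\le e$, so $\kappa^2\le e\alpha/(2\bar\epsilon)$. Take such an $r$ and $K=\lceil\sqrt n\rceil$. If $m,\rho,\alpha,\bar\epsilon$ are fixed and $\|w^*-w^{(0)}\|_H^2=O(n)$, the expected gap per agent is $O(n^{-1/2})$.

## 7 Feasibility

For completeness, we also prove the feasibility bound of [1, Theorem 15], with an explicit constant and arbitrary item sizes.

**Theorem 5.** *Under either model, for every $\xi>0$, with probability at least $1-2e^{-\xi^2}$,*

$$s^T\hat z\le c+2\kappa\,\frac{\xi m\|s\|}{n},$$

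*where $\kappa=\kappa(\alpha,\bar\epsilon,r,K)$ is defined in §6.2.*

*Proof.* We have $\bar z=\bar a+q^{(K)}/K$, where $\bar a=\frac1K\sum_ka^{(k)}\in C$. Clipping does not increase the distance to $\bar a$, so $s^T\hat z\le c+\|s\|\,\|q^{(K)}\|/K$.

In both models, the coordinates of $q^{(K)}$ are centered Gaussians of variance at most $\tau^2$. By convexity of the exponential,

$$\mathbb E\exp\Big(\frac{\|q^{(K)}\|^2}{4m\tau^2}\Big)\le\frac1m\sum_j\mathbb E\exp\Big(\frac{(q_j^{(K)})^2}{4\tau^2}\Big)\le\sqrt2.$$

Markov's inequality gives $\|q^{(K)}\|\le2\xi\tau\sqrt m=2\kappa\xi Km/n$ with the stated probability. □

## Appendix A: Proof of Proposition 4

*Proof.* Take $m=c=s_1=1$ and $u_i=1$ for all $i$, so that $\theta_i=\ln$ on $(0,1]$. The point $w^*$ with $x_i^*=z^*=1$ and $\gamma_i^*=0$ has $F(w^*)=0$ and maximizes $\theta$. It is therefore a primal-dual solution. All agents have the same iterates, so we drop the index $i$. Then

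$$\Gamma(\bar w,w^*)=-n\ln\bar x\ge n(1-\bar x).\tag{A.1}$$

The quantity

$$N_K=n\sigma_1=\sqrt{\frac{\alpha(r^K-1)}{2\bar\epsilon(r-1)}}$$

does not depend on $n$ and tends to infinity with $K$. Take $K\ge2$ with $N_K\ge3$, and set $n=\lfloor N_K/3\rfloor$. Then $3\le\sigma_1\le6$ and $\tau^2\le36r/(r-1)$. The right side of (6.3) is

$$\frac{n(1-z^{(0)})^2}{2K}+\frac{n\tau^2}{K}=O(n/K).$$

For $k\ge2$, let $Y_k=-q^{(k-1)}-v^{(k-1)}$. By (4.2) and (4.1b),

$$g^{(k)}=Y_k+x^{(k)}-x^{(k-1)}\ge Y_k-1.$$

Every supergradient of the agent's objective at $y\in(0,1]$ is at most its left derivative $1/y$. Hence $Y_k\ge3$ implies $x^{(k)}\le1/2$.

The variable $Y_k$ is a centered Gaussian of variance at least $\sigma_1^2\ge9$, so $\mathbb P(Y_k\ge3)>0.15$. It follows that $\mathbb E[1-x^{(k)}]\ge0.075$ for every $k\ge2$. Since $x^{(1)}\le1$, (A.1) gives

$$\mathbb E[\Gamma(\bar w,w^*)]\ge0.075\,n\,\frac{K-1}{K}\ge\frac n{30}.\qquad\square$$
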